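# Small and Huge Pedigrees with the Same Likelihood on a Fixed Number of Linked Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge of a pedigree is necessary if its meiosis can affect the distribution of the observed genotypes. Kirkpatrick proposed counting these edges as a test for identifiability: pedigrees with different counts should have different likelihoods. We ask how well the likelihood on $T$ linked sites determines the count. We use the standard hidden Markov model, without interference, mutation or linkage disequilibrium.

For every fixed $T\ge2$ and all large $n$, we construct two discrete-generation pedigrees on two typed individuals whose $T$-site likelihoods are equal for all genotypes and recombination rates. One has at most $n$ necessary edges. The other has at least $2^{n^{c/T^5}}$, where $c>0$ is an absolute constant. Conversely, for fixed allele frequencies, two sites already limit the larger count to $O(n2^n)$. Thus, for each fixed $T\ge2$, the worst case is $2^{n^{\Theta(1)}}$.

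The construction can hide an arbitrary discrete-generation ancestry inside the larger pedigree. As a result, one $T$-site likelihood can be shared by $2^{2^{n^{c/T^5}}}$ pedigrees, which limits what any Bayesian prior can achieve. Our pedigrees depend on $T$ and contain inbred ancestors. We do not claim that one pair is tied for all $T$.

**Keywords:** pedigree genetics, identifiability, linked markers, lower bounds.

## 1 Introduction

**Motivation.** Relationship testing and pedigree reconstruction compare pedigrees by their likelihoods. When two pedigrees have the same likelihood, the data cannot choose between them. It therefore matters how different such pedigrees can be. If they always had about the same size, a search could look for all the rivals of a candidate among pedigrees of that size.

Kirkpatrick [4] gives a criterion of this kind. Theorem 1 of that paper characterizes equal likelihoods on any number $T\ge2$ of sites. From it are derived Theorem 2, that pedigrees with different numbers of necessary edges are identifiable, and Theorem 3, that non-isomorphic discrete-generation pedigrees with typed leaves and only necessary edges are identifiable. The paper then suggests restricting a Bayesian analysis to pedigrees with a given number of necessary edges.

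The known ties on linked sites agree with this picture. Donnelly's cousin-type relationships [1] are tied when they have equally many meioses, and Kirkpatrick's example with three typed individuals has the same form. Ties on unlinked sites are more plentiful [3,7]. Thatte and Steel [8] construct $2^{\Omega(n\log n)}$ tied pedigrees of a common size $n$, in a two-state model with independent sites. Thatte [9] shows that recombination separates some pedigrees that had seemed indistinguishable. Gross and Grupel [2] give Boolean functions with different numbers of relevant variables that look the same along a random walk on the hypercube, but their functions are not derived from pedigrees. To our knowledge, no published pair of pedigrees has different numbers of necessary edges and the same likelihood on even two linked sites.

In this paper we show that, for every fixed $T\ge2$, the gap can be of order $2^{n^{\Theta(1)}}$ and no larger. Our main tool is a compression theorem. Any discrete-generation ancestry of depth $d$ can be placed, with all its edges necessary, in a pedigree that is tied on $T$ sites with a pedigree of size polynomial in $d$. The ancestry itself may have exponentially many members.

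It follows that Theorem 2 of [4] fails on every fixed number of sites. So does Theorem 3, once superfluous edges are removed as they are in [4]. If those theorems are read as allowing $T$ to depend on the pair, our results give a lower bound on $T$ rather than a counterexample.

The proof borrows three ideas. We match one more site at a time, as Prouhet matched one more power sum at a time [11], and we keep this step small using a theorem of Kuperberg, Lovett and Peled [5]. We obtain large integer multiples from finite differences, as in the easier Waring problem [10]. The upper bound is the argument of Nisan and Szegedy [6], applied to emission probabilities.

## 2 Background

A *pedigree* is a directed acyclic graph with edges from parents to children. Each individual is either a *founder* or has two parents of opposite sex. A set $\chi$ of individuals is typed. The pedigree has *discrete generations* if its members can be assigned generations so that $\chi$ is generation $0$ and each parent is one generation above its children.

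We allow founders in every generation. Giving them private ancestors, so that all founders lie in the top generation, changes neither the likelihood nor the necessary edges defined below. Logarithms are to base $2$, and implied constants are absolute unless we say otherwise.

**The Hidden Markov Model.** We use the model of [4]. At each site, every edge $e$ has a bit $x_e$ that says which of the parent's two alleles is transmitted. At the first site the bits are independent and uniform. Between sites $t$ and $t+1$, each bit flips independently with probability $\theta_t$. We write $\rho_t=1-2\theta_t$.

Founder alleles are drawn independently from a fixed distribution with at least two alleles of positive frequency. We observe the unordered genotypes of $\chi$. The emission probability
$$E_g(x)=\Pr[G_t=g\mid X_t=x]$$
depends on $x$ only through the partition of the alleles of $\chi$ into classes that are identical by descent (IBD).

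An edge $e$ is *necessary* if flipping $x_e$ changes $E_g(x)$ for some $g$ and $x$. The definition in [4] also involves a condition on the transition probabilities, but that condition always holds, because flipping a bit preserves Hamming distances. Let $\nu(P)$ be the number of necessary edges of $P$.

We say that $P$ and $Q$ are *tied on $T$ sites* if
$$\Pr[G\mid P,\theta]=\Pr[G\mid Q,\theta]$$
for all data $G$ on $T$ sites and all $\theta$. They then have equal likelihoods on any number of independent chromosomes that carry at most $T$ sites each. For two typed individuals, define
$$f_T(n)=\sup\{\nu(Q): Q\text{ is tied on }T\text{ sites with some }P\text{ having }\nu(P)\le n\}.$$

**Channels.** A *channel* of height $h$ is a set of individuals in generations $1,\dots,h$, with edges between consecutive generations, such that:

- generation $1$ is a single individual, the *base*, and generation $h$ is a single individual, the *head*;
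- every individual lies on a directed path from the head to the base;
- every individual has at most two parents in the channel, and sexes can be assigned so that two parents of the same child always differ.

We include one more edge, from the base to a child outside the channel. The *size* $|A|$ of a channel $A$ is its number of edges. The channel consisting of one individual is denoted $U$. We also allow an empty channel $\varnothing$ of each height.

When a channel is placed in a pedigree, its head receives one *designated parent*. Every other missing parent is a new founder with a single child. The channel is *open* at a site if the base transmits the allele that the head received from its designated parent.

A *route* is a directed path of $h$ edges from the head to the child of the base. The channel is open exactly when some route is followed, which prescribes that route's $h$ bits. At most one route is followed at each site.

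The bits are independent two-state Markov chains. Hence the probability that routes $r_1,\dots,r_k$ are followed at sites $1,\dots,k$ is
$$2^{-kh}\prod_e\ \prod_{t<t'}\bigl(1\pm\rho_t\rho_{t+1}\cdots\rho_{t'-1}\bigr).\tag{1}$$
Here $t<t'$ ranges over consecutive members of $\{t:e\in r_t\}$. The sign is $+$ when $r_t$ and $r_{t'}$ prescribe the same value of $x_e$.

Let $m_k(A)$ be the probability that $A$ is open at all of the sites $1,\dots,k$. It is the sum of (1) over all $k$-tuples of routes. Put
$$m(A)=(m_1(A),\dots,m_T(A))\in\mathcal V=\prod_{k=1}^T\mathbb Q[\rho_1,\dots,\rho_{k-1}],$$
with $m(\varnothing)=0$. Elements of $\mathcal V$ are multiplied coordinatewise.

For a nonempty $I\subseteq\{1,\dots,T\}$, let $m_I(A)$ be the probability that $A$ is open at all sites of $I$. It is obtained from $m_{|I|}(A)$ by substituting products of the $\rho_t$. Setting one $\rho_t$ to zero makes the sites on its two sides independent. Therefore, for disjoint sets $I_1,\dots,I_r$,
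$$m_{I_1}(A)\cdots m_{I_r}(A)\ \text{ is a fixed }\mathbb Q\text{-linear function of }m(A).\tag{2}$$
Indeed, this product is $m_{|I_1|+\dots+|I_r|}(A)$ evaluated on $r$ successive groups of sites, with zeros between the groups.

**Combining Channels.** In the *series* channel $AB$, the base of $B$ is the designated parent of the head of $A$. Heights and sizes add, and
$$m(AB)=m(A)m(B).$$
A series channel with an empty factor is empty.

For the *parallel* channel $[A_1,\dots,A_W]$, let $W=2^j\ge2$ and let all the $A_i$ have height $h$. Take a new base and its complete tree of ancestors for $j$ generations. Identify the $W$ oldest ancestors with the bases of the $A_i$. Add a new head as the designated parent of all the old heads. If some $A_i$ are empty, delete the individuals that lie on no route.

The result has height $h+j+1$ and size at most $2W+\sum_i|A_i|$. Conditioning on which $A_i$ is entered at each site gives
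$$m_k([A_1,\dots,A_W])=\sum_{\varphi:\{1,\dots,k\}\to\{1,\dots,W\}}w_\varphi\prod_{i\in\operatorname{im}\varphi}m_{\varphi^{-1}(i)}(A_i).\tag{3}$$
The polynomial $w_\varphi$ accounts for the bits on the new edges. It does not depend on the $A_i$, and it is the same for all constant maps $\varphi$.

Both operations allow a valid assignment of sexes, since a base has no mate inside its own channel. They also leave their arguments intact, in the sense that only heads gain a parent. We say that the result *contains* its arguments, and whatever they contain.

Finally, for a nonempty channel $A$, let $\mathcal P(A)$ be the following discrete-generation pedigree. Take two copies of $A$, and make one new founder the designated parent of both heads. The typed individuals $a$ and $b$ are the children of the two bases.

**Lemma 1.** *The necessary edges of $\mathcal P(A)$ are the edges of the two copies of $A$ and the two edges leaving the common founder. Thus $\nu(\mathcal P(A))=2|A|+2$. If $m(A)=m(B)$, then $\mathcal P(A)$ and $\mathcal P(B)$ are tied on $T$ sites.* (Proof in the Appendix.)

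## 3 Methods

Throughout this section $T\ge2$. Our main result is that any channel can be hidden behind a small one.

**Theorem 1.** *For every nonempty channel $R$ of height $d$, there are nonempty channels $A$ and $B$ of equal height such that $m(A)=m(B)$, $B$ contains $R$, and*
$$|A|\le(Td)^{O(T^5)},\qquad |B|\le(Td)^{O(T^5)}\,|R|.$$
*In particular, $\mathcal P(A)$ and $\mathcal P(B)$ are tied on $T$ sites, and every edge of $R$ is necessary in $\mathcal P(B)$.*

The theorem applies to the ancestors of one person in any discrete-generation pedigree, traced back any number of generations. These become a channel when the oldest generation is given a common parent.

The proof uses three lemmas. The first turns a linear relation among the vectors $m(A_i)$ into an exact tie. A single parallel composition cannot do this, because (3) is nonlinear and depends on the order of its arguments.

**Lemma 2 (pooling).** *For every $K\ge T$ there are an operation $\Phi_K$, on lists of $K$ channels of a common height, and a map $F_K:\mathcal V\to\mathcal V$ with the following properties.*

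1. *We have $m(\Phi_K(A_1,\dots,A_K))=F_K\bigl(m(A_1)+\dots+m(A_K)\bigr)$.*
2. *Each coordinate of $F_K$ is a sum of products of at least one and at most $T$ $\mathbb Q$-linear functions on $\mathcal V$.*
3. *The channel $\Phi_K(A_1,\dots,A_K)$ contains every $A_i$ and has size at most $K^{O(T^2)}\max_i|A_i|$. Its height depends only on $T$, $K$ and the common height.*

(Proof in the Appendix.)

The second lemma expresses any channel through a few small ones, at the price of very large coefficients.

**Lemma 3 (expansion).** *For every channel $R$ of height $d$ there are channels $S_1,\dots,S_r$, of height $d$ and size at most $Td$, and integers $c_1,\dots,c_r$ such that*
$$m(R)=\sum_{i=1}^r c_i\,m(S_i).$$
*Both $r$ and $\log(1+\max_i|c_i|)$ are at most $(Td)^{O(T)}$.* (Proof in the Appendix.)

Realizing a coefficient $c_i$ by $|c_i|$ copies of $S_i$ would lose the entire saving. The third lemma, which is the key step, realizes it at a cost polynomial in its number of digits. A *signed sum* of channels means an expression $\sum_j\pm m(X_j)$, with repetitions allowed.

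**Lemma 4 (large multiples).** *For every $M\ge4$ there is a nonempty channel $Z$ with the following property. For every integer $N$ with $|N|\le M$, the vector $N\,m(Z)$ is a signed sum of at most $2^{O(T^2)}$ channels of the same height as $Z$. These channels, and $Z$ itself, have size at most $(\log M)^{O(T^4)}$.* (Proof in the Appendix.)

*Proof of Theorem 1.* Expand $m(R)$ by Lemma 3. Apply Lemma 4 with $M=\max(4,\max_i|c_i|)$, so that the channels it provides have size $(Td)^{O(T^5)}$. Then
$$m(ZR)=\sum_{i=1}^r\bigl(c_i\,m(Z)\bigr)\,m(S_i).$$
Replace each $c_i\,m(Z)$ by its signed sum and multiply out. Every resulting term is, up to sign, the vector of a series channel with the same height as $ZR$. Moving the negative terms to the left gives
$$m(ZR)+m(Y_1)+\dots+m(Y_q)=m(X_1)+\dots+m(X_p).$$
Here $p+q\le(Td)^{O(T^2)}$, and every $X_i$ and $Y_i$ has size $(Td)^{O(T^5)}$.

Pad the two lists with empty channels to the common length $K=p+q+T$, and put
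$$A=\Phi_K(X_1,\dots,X_p,\varnothing,\dots),\qquad B=\Phi_K(ZR,Y_1,\dots,Y_q,\varnothing,\dots).$$
By Lemma 2, $m(A)=m(B)$, the heights agree, $B$ contains $R$, and the size bounds hold. Since $m_1(A)=m_1(B)>0$, the channel $A$ is nonempty. Lemma 1 gives the last assertion. ∎

We can now bound the gap from both sides.

**Theorem 2.** *There are an absolute constant $c>0$ and a constant $C$, depending only on the allele frequencies, such that for every fixed $T\ge2$ and all sufficiently large $n$,*
$$2^{\,n^{c/T^5}}\le f_T(n)\le C\,n\,2^n.$$
*The lower bound is attained by discrete-generation pedigrees. The upper bound holds for all pedigrees on two typed individuals.*

*Proof.* For the lower bound, apply Theorem 1 to $R=[U,\dots,U]$ with $2^{d-2}$ entries. This channel has height $d$, so
$$\nu(\mathcal P(A))\le(Td)^{O(T^5)},\qquad \nu(\mathcal P(B))\ge2^{d-2}.\tag{4}$$
Take $d$ as large as possible subject to the first bound being at most $n$.

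For the upper bound we follow [6]. Suppose that $P$ and $Q$ are tied on $T$ sites, and hence on two sites, with $\nu(P)\le n$. For either pedigree, expand the emission probability over sets $S$ of edges:
$$E_g(x)=\sum_S\widehat E_g(S)\,(-1)^{\sum_{e\in S}x_e}.$$
The likelihood of observing $g$ at both of two sites is $\sum_S\widehat E_g(S)^2\rho_1^{|S|}$. For $P$, only sets of necessary edges contribute, so this polynomial has degree at most $n$. For $Q$ it follows that $\widehat E_g(S)=0$ whenever $|S|>n$.

Let $\gamma>0$ be the least nonzero difference between the probabilities of one genotype configuration under two IBD partitions of the four typed alleles. It depends only on the allele frequencies.

Let $e$ be necessary in $Q$. For some $g$, the difference $E_g|_{x_e=0}-E_g|_{x_e=1}$ is a nonzero multilinear polynomial of degree at most $n-1$. Such a polynomial is nonzero on at least a fraction $2^{1-n}$ of the hypercube [6], and there its absolute value is at least $\gamma$. Parseval's identity gives
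$$\sum_{S\ni e}\widehat E_g(S)^2\ge\gamma^2\,2^{-n-1}.$$
Summing over the necessary edges of $Q$,
$$\nu(Q)\,\gamma^2\,2^{-n-1}\le\sum_g\sum_S|S|\,\widehat E_g(S)^2\le n\sum_g\mathbb E_x\bigl[E_g(x)^2\bigr]\le n.$$
Thus $C=2\gamma^{-2}$ suffices. ∎

The bounds (4) are uniform in $T$. With $T=\lfloor(\log n)^{1/6}\rfloor$ we can still take $\log d$ of order $(\log n)^{1/6}$. So even this growing number of linked sites does not determine the number of necessary edges to within a polynomial.

## 4 Examples

We first show why the upper bound needs two sites. We then give a two-site tie that can be checked by hand.

**Unlinked Sites.** The channel $[U,\dots,U]$ has $m_1=1/4$ for every number of entries. Since $|[U,U]|=5$, Lemma 1 with $T=1$ gives $f_1(12)=\infty$. A second linked site therefore makes the gap finite, and by Theorem 2 no fixed number of further sites makes it polynomial.

**Two Linked Sites.** Consider two channels $A$ and $B$ of height $6$. In each, generations $1$ to $5$ form a tree with six individuals in generation $5$, and the head is a parent of all six. We label each individual by the number of routes through it. Each parenthesized group in the table lists the parents, within the channel, of one individual in the preceding row, in order.

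| Generation | $A$ | $B$ | Sum of squared labels, in both |
|---|---|---|---|
| 1 | 6 | 6 | 36 |
| 2 | (4, 2) | (4, 2) | 20 |
| 3 | (2, 2) (2) | (3, 1) (1, 1) | 12 |
| 4 | (1, 1) (1, 1) (2) | (2, 1) (1) (1) (1) | 8 |
| 5 | (1) (1) (1) (1) (1, 1) | (1, 1) (1) (1) (1) (1) | 6 |

The last column counts the ordered pairs of routes that share their individual in that generation. So in both channels, the numbers of ordered pairs that separate just above generations $1,2,3,4$ are $16,8,4,2$. By (1), with $u=1+\rho_1$, both channels have
$$m_1=\frac{6}{64},\qquad m_2=2^{-12}\Bigl(6u^6+(2-u)(16+8u+4u^2+2u^3)\Bigr).$$
However, $|A|=23$ and $|B|=24$. Thus $\mathcal P(A)$ and $\mathcal P(B)$ are tied on two sites, with $48$ and $50$ necessary edges.

**More Typed Individuals.** Suppose that $m(A)=m(B)$. Take any pedigree, with any typed set, and replace one edge by $A$ or by $B$, using that edge's parent as the designated parent. Only one allele leaves the channel. When the channel is closed, that allele comes from a new founder. Hence the IBD partition depends on the channel only through whether it is open, and the two resulting pedigrees are tied on $T$ sites.

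## 5 Limits of a Bayesian Solution

Kirkpatrick [4] proposes breaking ties with a prior. Among tied pedigrees the posterior is proportional to the prior, so the size of a tied family measures how much the prior must decide. We call two pedigrees *essentially different* if the graphs formed by their necessary edges are not isomorphic.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every fixed $T\ge2$ and all sufficiently large $n$. Some pedigree on two typed individuals, with at most $n$ necessary edges, is tied on $T$ sites with at least*
$$2^{2^{n^{c/T^5}}}$$
*essentially different discrete-generation pedigrees. No such pedigree is tied with more than $2^{2^{O(n)}}$ essentially different pedigrees, where the implied constant depends on the allele frequencies.* (Proof in the Appendix.)

Fix any prior, and take a member of this family with the least prior mass. Its posterior probability is at most the reciprocal of the size of the family. This holds for every data set with at most $T$ sites per chromosome, however many chromosomes are observed, and even if that member is the true pedigree.

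Restricting the prior to one value of $\nu$ does not capture this uncertainty. By Theorem 2, the restriction can exclude pedigrees that fit all such data exactly as well as the candidate and whose size is not bounded by any polynomial in the candidate's size.

## 6 Discussion

For every fixed $T\ge2$ we have shown that $\log\log f_T(n)=\Theta(\log n)$, with constants depending on $T$. The criterion of [4] therefore survives on a fixed number of sites only as an exponential bound on the size of a tied pedigree. The ties hold for all recombination rates and allele frequencies, so they cannot be broken by choosing the $T$ markers differently.

Three questions remain. First, our bounds do not determine the exponent of $n$ in $\log f_T(n)$, which lies between $c/T^5$ and $1$. Second, our pedigrees are deep and have inbred ancestors, and we do not know the largest gap without inbreeding. Third, we do not know whether two pedigrees that are tied for every $T$ must have the same number of necessary edges.

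## Appendix

### Proof of Lemma 1

The only typed alleles that can be IBD are the two transmitted by the bases. They are IBD exactly when both copies of $A$ are open and the common founder transmits the same allele to both heads. These three conditions depend on disjoint sets of bits.

By inclusion–exclusion, $m(A)$ determines the joint law of the open and closed states at the $T$ sites. It therefore determines the joint law of the IBD states, and hence the likelihood.

The two IBD states have different emission probabilities. For an allele of frequency $p\in(0,1)$, both individuals are homozygous for it with probability $p^3$ in one state and $p^4$ in the other. So an edge is necessary exactly when flipping its bit can change the IBD state. This holds for the two edges leaving the common founder, and it fails for the edges leaving the other founders.

Now let $e$ be an edge of one copy of $A$, and let $r$ be a route through $e$. Set the bits so that $r$ is followed, the other copy is open, and the common founder transmits the same allele twice. The IBD state then holds whatever the remaining bits are.

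Flipping $x_e$ sends the lineage, traced backward, off $r$. Whenever it reaches an individual of the channel along an edge outside $r$, the bit of that edge is still free. The route $r$ uses only one of that individual's two parental edges, where at the head we count the designated edge as used. Set the free bit to select the other one. The lineage then ends at a new founder, and the channel is closed. Hence $e$ is necessary. ∎

### Proof of Lemma 2

We use Theorem 1.6 of [5]. It states that there is an absolute constant $c_0$ such that, for all $1\le T\le K$, some nonempty set $\mathcal F\subseteq S_K$ of at most $(c_0K)^{c_0T}$ permutations is $T$-wise uniform. This means that a uniformly random $\pi\in\mathcal F$ maps any $T$ distinct points to a uniformly random $T$-tuple of distinct points.

For a list $\mathbf A=(A_1,\dots,A_K)$, write $\mathbf A^\pi=(A_{\pi(1)},\dots,A_{\pi(K)})$. Define
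$$\Psi_0(\mathbf A)=A_1,\qquad \Psi_{j+1}(\mathbf A)=\bigl[\Psi_j(\mathbf A^\pi):\pi\in\mathcal F\bigr],$$
where the parallel composition is padded with empty channels to the next power of two. Put $\Phi_K=\Psi_T$.

Each step multiplies the maximum size by at most $6|\mathcal F|$. Since $\pi(1)$ takes every value, $\Psi_1(\mathbf A)$ contains every $A_i$, and so do the later $\Psi_j(\mathbf A)$. This proves property 3.

By repeated use of (3), for $k\le T$ the polynomial $m_k(\Psi_j(\mathbf A))$ is a fixed sum of terms
$$w(\rho)\,m_{I_1}(A_{i_1})\cdots m_{I_r}(A_{i_r}),\tag{5}$$
where $I_1,\dots,I_r$ partition $\{1,\dots,k\}$ and the indices may repeat. Each term involves at most $T$ entries of the list. Its average over the lists $\mathbf A^\pi$ is therefore the same for $\pi\in\mathcal F$ as for $\pi\in S_K$.

*Symmetry.* We claim that for $k\le j\le T$, the polynomial $m_k(\Psi_j(\mathbf A))$ is unchanged by permuting $\mathbf A$. For $j=0$ there is nothing to prove. Assume the claim for $j<T$, let $k\le j+1$, and expand $m_k(\Psi_{j+1}(\mathbf A))$ by (3).

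If $\varphi$ is not constant, each factor in its term involves at most $k-1\le j$ sites. That term is symmetric by induction. The constant maps contribute a fixed multiple of
$$\sum_{\pi\in\mathcal F}m_k(\Psi_j(\mathbf A^\pi))=\frac{|\mathcal F|}{K!}\sum_{\pi\in S_K}m_k(\Psi_j(\mathbf A^\pi)),$$
which is also symmetric. This proves the claim.

*Dependence on the sum.* By the claim, $m_k(\Phi_K(\mathbf A))$ is unchanged if every term (5) is replaced by its average over $S_K$. Group the factors of a term according to their index, and suppose that there are $s$ distinct indices. The average is then a fixed multiple of
$$\sum_{i_1,\dots,i_s\text{ distinct}}\lambda_1(A_{i_1})\cdots\lambda_s(A_{i_s}).$$
Here each $\lambda_l(A)$ is a product of factors $m_I(A)$, and all the sets $I$ that occur are disjoint.

Apply inclusion–exclusion to the coincidences among $i_1,\dots,i_s$. The sum becomes a fixed integer combination, over partitions $\Pi$ of $\{1,\dots,s\}$, of the products
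$$\prod_{J\in\Pi}\ \sum_{i=1}^K\ \prod_{l\in J}\lambda_l(A_i).$$
By (2), each innermost product is a fixed linear function of $m(A_i)$. Each sum over $i$ is therefore a fixed linear function of $\sum_i m(A_i)$. Since $1\le|\Pi|\le T$, properties 1 and 2 follow, with $w(\rho)$ absorbed into one of the linear functions. ∎

### Proof of Lemma 3

For a set $J$ of edges of $R$, let $R[J]$ be the union of the routes contained in $J$. It is a channel of height $d$, possibly empty. Let $w(J)\in\mathcal V$ have as its $k$th coordinate the sum of (1) over the $k$-tuples of routes whose union is exactly $J$.

Expression (1) depends only on the routes involved. Hence $m(R[J])=\sum_{J'\subseteq J}w(J')$, and Möbius inversion gives
$$w(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,m(R[J']).$$
Moreover, $m(R)=\sum_Jw(J)$, and $w(J)=0$ when $|J|>Td$. So $m(R)$ lies in the additive group $\Lambda$ generated by the vectors $m(R[J])$ with $|J|\le Td$. It remains to shorten this representation.

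A channel of height $d$ has at most $2^d$ routes. By (1), multiplying its vector by $2^{Td}$ gives polynomials of degree at most $Td$ in each variable, with integer coefficients bounded by $\beta=4^{Td}$. After this scaling, $m(R)$ and all the generators are vectors in $\mathbb Z^\Delta$, where $\Delta=(Td+1)^T$, with entries bounded by $\beta$. Put $H=(\Delta\beta)^\Delta$.

Choose a maximal linearly independent set of generators, say $q\le\Delta$ of them, and let $\Lambda_0$ be the group that they generate. Choose $q$ coordinates on which their determinant is nonzero. This determinant has absolute value at most $q!\,\beta^q\le H$. Projection onto these coordinates embeds $\Lambda$ in $\mathbb Z^q$, so $[\Lambda:\Lambda_0]\le H$.

Add further generators one at a time, each outside the group generated so far. Each addition at least halves the index, so at most $\log H$ additions generate $\Lambda$.

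Write $m(R)$ in terms of the chosen generators. Reduce the coefficients of the added ones modulo $[\Lambda:\Lambda_0]$, so that they lie in $[0,H)$. The remainder lies in $\Lambda_0$, and its entries are at most $\beta(1+H\log H)\le\beta H^2$ in absolute value. By Cramer's rule, its $q$ integer coefficients are at most $H^3$ in absolute value. We have used at most $\Delta+\log H$ generators, and $\log H=(Td)^{O(T)}$. ∎

### Proof of Lemma 4

We first show how to shorten a signed sum, and then square repeatedly.

*An interpolation identity.* Let $p(u,v,w)$ be a polynomial of degree at most $T$ with coefficients in $\mathcal V$. Let $\ell_0,\dots,\ell_T$ be the Lagrange polynomials for the nodes $0,\dots,T$. Interpolating in each variable gives
$$\int_0^1(\partial_u-\partial_v)p(0,0,w)\,dw=\sum_{i,j,k=0}^T\gamma_{ijk}\,p(i,j,k),\tag{6}$$
where
$$\gamma_{ijk}=\bigl(\ell_i'(0)\ell_j(0)-\ell_i(0)\ell_j'(0)\bigr)\int_0^1\ell_k(w)\,dw.$$
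The polynomial $T!\,\ell_i$ has integer coefficients, and the absolute values of the coefficients of $\ell_i$ sum to at most $(T+1)!$. So with $D=((T+1)!)^3$, every $D\gamma_{ijk}$ is an integer, and
$$K:=D+\sum_{i,j,k}|D\gamma_{ijk}|=2^{O(T^2)}.$$
Put $L=T(K^2+K+1)$. The numbers $D$, $K$ and $L$ depend only on $T$.

*Shortening.* Let $Y$ be a nonempty channel, and put $Y'=\Phi_L(Y,\varnothing,\dots,\varnothing)$. Suppose that $N\,m(Y)$ is a signed sum of at most $K^2+K$ channels of the same height as $Y$. Suppose also that these channels and $Y$ have size at most $s$. We claim that $DN\,m(Y')$ is a signed sum of at most $K-D$ channels of the same height as $Y'$, each of size at most $L^{O(T^2)}s$.

Let $z=m(Y)$. Write the given signed sum as $x-y=Nz$, where $x$ collects the positive terms and $y$ the negative ones. Define
$$p(u,v,w)=F_L(ux+vy+wz),\qquad \psi(w)=F_L(wz).$$
By Lemma 2, these are polynomials of degree at most $T$, with $\psi(0)=0$ and $\psi(1)=m(Y')$. Since
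$$p(u,-u,w)=\psi(Nu+w),$$
we have $(\partial_u-\partial_v)p(0,0,w)=N\psi'(w)$. The left side of (6) is therefore $N\,m(Y')$.

On the right side of (6), each $p(i,j,k)$ is the vector of an actual channel. To obtain it, apply $\Phi_L$ to the list with $i$ copies of each positive channel, $j$ copies of each negative channel and $k$ copies of $Y$, padded with empty channels. This list fits because $i,j,k\le T$. Lemma 2 gives the required height and size. Multiplying (6) by $D$ proves the claim.

*Squaring.* Let $M_j=2^{2^j}$. We construct nonempty channels $Z_j$ such that, for every integer $N$ with $|N|\le M_j$, the vector $N\,m(Z_j)$ is a signed sum of at most $K$ channels of the same height as $Z_j$. Let $s_j$ bound the sizes of these channels and of $Z_j$.

Take $Z_0=U$ and $s_0=1$, which works because $K\ge2$. Given $Z_j$, put
$$Y=Z_jZ_j,\qquad Z_{j+1}=\Phi_L(Y,\varnothing,\dots,\varnothing).$$
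The channel $Z_{j+1}$ is nonempty and does not depend on $N$.

By changing signs we may assume that $0\le N\le M_{j+1}=M_j^2$. Write
$$N=DN'+N_0,\qquad N'=N_1M_j+N_2,$$
with $0\le N_0<D$ and $0\le N_1,N_2\le M_j$. Then
$$N'\,m(Y)=\bigl(N_1\,m(Z_j)\bigr)\bigl(M_j\,m(Z_j)\bigr)+\bigl(N_2\,m(Z_j)\bigr)\,m(Z_j).$$
By induction, the right side is a signed sum of at most $K^2+K$ series channels. Each has the height of $Y$ and size at most $2s_j$.

Shortening expresses $DN'\,m(Z_{j+1})$ with at most $K-D$ terms. Adding $N_0$ copies of $Z_{j+1}$ expresses $N\,m(Z_{j+1})$ with at most $K$ terms. The sizes satisfy
$$s_{j+1}\le2L^{O(T^2)}s_j=2^{O(T^4)}s_j.$$
Finally, take $j=\lceil\log\log M\rceil$ and $Z=Z_j$. Then $M_j\ge M$ and $s_j\le(\log M)^{O(T^4)}$. ∎

### Proof of Theorem 3

In the proof of the lower bound, $T$ is fixed and implied constants may depend on it. Let $d$ be large and put $q=2^{d-3}$.

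Form a channel $R$ of height $d$ as follows. Generations $1$ to $d-2$ are a complete ancestral tree. Each of its $q$ oldest members is the child of one of four disjoint couples in generation $d-1$, and unused couples are omitted. The head is a parent of everyone in generation $d-1$.

There are $4^q$ assignments of couples. An isomorphism between two of these channels induces one of the $2^{q-1}$ automorphisms of the tree and a relabeling of the couples. We therefore obtain at least
$$\frac{4^q}{4!\,2^{q-1}}=\frac{2^q}{12}$$
non-isomorphic channels $R$.

Apply Theorem 1 to each of them, obtaining $A_R$ and $B_R$. The channels $A_R$ have size at most $s$, where $s$ is polynomial in $d$. So they fall into $2^{O(s\log s)}$ isomorphism classes, and one channel $A$ occurs for at least $2^{q-O(s\log s)}$ choices of $R$. All the corresponding pedigrees $\mathcal P(B_R)$ are tied with $\mathcal P(A)$ on $T$ sites.

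The graph of necessary edges of $\mathcal P(B_R)$ has $2^{O(d)}$ vertices. The channel $R$ can be recovered from it by pointing to the base of a copy of $R$ and taking that individual's ancestors for $d-1$ generations. Hence each such graph arises from at most $2^{O(d)}$ choices of $R$. For large $d$, this leaves at least
$$2^{\,q-O(s\log s)-O(d)}\ge2^{2^{d-4}}$$
essentially different pedigrees. Choosing $d$ as in the proof of Theorem 2 gives the lower bound.

For the upper bound, Theorem 2 shows that every tied pedigree has at most $N=\lceil Cn2^n\rceil$ necessary edges. Up to isomorphism, there are $2^{O(N\log N)}=2^{2^{O(n)}}$ directed graphs with at most $N$ edges and no isolated vertices. ∎
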